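\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{mathtools}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ex}[1]{\langle #1\rangle}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cbar}{\bar{c}}

\begin{document}
\title{A Short Proof of the Phase Transitions of the Uniform Noise Channel with Peak Amplitude and Cost Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Which points carry the optimal input of a uniform noise channel when inputs are both bounded and costly?
We give a short, self-contained proof of the answer found by Stapmanns, Eilers, Dias, K\"uhn and Pfister, for a continuous, strictly increasing cost on $[0,1]$ and a positive budget.
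For a concave cost, the optimal input is discrete and explicit.
In the difficult case, where the noise width does not divide the input range, its support is determined by the first index at which one partition function exceeds another, and a one-step recursion verifies optimality.
For a convex cost and an active constraint, the support contains every interval on which the convexity is strict.
Two clauses of the theorem are false as worded in its arXiv version, and we prove them in corrected form: a linear cost produces no thresholds, and strict convexity on a subinterval does not by itself put that subinterval in the support.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} input distributions that attain Shannon's capacity \cite{shannon} are rarely known in closed form.
Under a peak amplitude (PA) constraint they are often discrete, as Smith showed for Gaussian noise \cite{smith} and Oettli for piecewise constant noise \cite{oettli}; general criteria are given in \cite{tchamkerten,fahs}.
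For uniform noise, Stapmanns \emph{et al.} \cite{isit,source} added an average cost constraint and found a phase transition: once this constraint is active, a concave cost gives a discrete input and a strictly convex cost gives an input of full support.
More recently, Zhang \cite{zhang} solved the uniform noise channel with a power constraint and no PA constraint, where the optimal input has a density.

Most of the proof in \cite{source} concerns a concave cost and a noise width that does not divide the input range.
For a strictly concave cost, mass points then disappear one at a time as the budget shrinks.
The proof follows the solution through these events by an induction that takes nine lemmas, including estimates on derivatives of the masses.
Can the support be read off directly instead?
We show that it can.
Each candidate support comes with two partition functions $\hat Z_k$ and $\bar Z_k$, and we take the first $k$ for which $\hat Z_k>\bar Z_k$.
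This inequality makes the masses positive, and its failure at $k-1$ is exactly the one nontrivial optimality condition.
A single monotone function for each $k$ then gives the thresholds.
Nothing is tracked along a path or differentiated in the Lagrange multiplier.

We take from \cite{source} the form of the solution, the equation for the thresholds, and the observations that the information density is piecewise linear for inputs on the grid and concave across gaps of the support.
A form of our recursion also appears there, where it serves only to order the thresholds.
No result of \cite{source} is assumed.
We prove every part of its main theorem \cite[Thm.~11]{source}, except that two clauses fail as worded and have to be corrected; see Remark~\ref{rem:corrections}.
All references to the wording and numbering of \cite{source} are to the arXiv version.

\section{Problem statement}

The channel is $Y=X+N$, where $N$ is uniform on $(-b,b)$ and independent of $X$.
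We put $r\coloneqq 1/(2b)$.
An input is a probability measure $p$ on $[0,1]$, with distribution function $F$ and closed support $S$.
It is feasible if its mean cost satisfies $\Ex{c}_p\le\cbar$, where $\cbar>0$.

\begin{assumption}[Cost function]\label{ass:cost}
The function $c:[0,1]\to[0,1]$ is continuous and strictly increasing, with $c(0)=0$ and $c(1)=1$.
\end{assumption}

Unlike \cite{source}, we do not require $c$ to be differentiable.
The output density at $y$ is $r\,q(y+b)$, where
\begin{equation}\label{eq:q}
q(t)\coloneqq F(t)-F(t-2b)\in[0,1].
\end{equation}
Hence the mutual information and the marginal information density are
\begin{equation}\label{eq:Ii}
I(p)=-r\int_0^{1+2b}q\log q\,dt,\qquad
i(x;p)=-r\int_x^{x+2b}\log q\,dt\in[0,\infty].
\end{equation}
If $i$ is finite on $[0,1]$, then $\log q$ is integrable on $[0,1+2b]$.
In that case $i$ is absolutely continuous, and almost everywhere
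\begin{equation}\label{eq:slope}
i'(x)=r\log\frac{q(x)}{q(x+2b)}.
\end{equation}

\begin{definition}
For a Lagrange multiplier $\lambda\ge0$, let
\[
\Lag_\lambda(p)\coloneqq I(p)-\lambda\Ex{c}_p,\qquad g(x;p)\coloneqq i(x;p)-\lambda c(x).
\]
The capacity $C$ is the maximum of $I$ over feasible inputs, and $p^*$ denotes an input that attains it.
\end{definition}

\section{Results}
\subsection{Capacity-achieving input distribution}

We begin with two standard facts.
The first is the optimality criterion of Smith \cite{smith}; see also Kemperman \cite{kemperman}.
Since our noise density is neither smooth nor positive, we prove both in the Appendix.

\begin{lemma}[Optimality conditions]\label{lem:kkt}
For each $\lambda\ge0$, the functional $\Lag_\lambda$ has a unique maximizer $p^\lambda$.
An input $p$ equals $p^\lambda$ if and only if, for some real $K$,
\begin{equation}\label{eq:kkt}
g(x;p)\le K\quad\text{for all }x\in[0,1],\quad\text{with equality on }S.
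\end{equation}
In that case $K=\Lag_\lambda(p)$ and $0,1\in S$.
\end{lemma}

\begin{lemma}[Budget and multiplier]\label{lem:budget}
Let $\gamma(\lambda)\coloneqq\Ex{c}_{p^\lambda}$ and $\cbar^*\coloneqq\gamma(0)$.
Then $\gamma$ is a strictly decreasing bijection from $[0,\infty)$ onto $(0,\cbar^*]$.
The input $p^*$ is unique.
It equals $p^0$ if $\cbar\ge\cbar^*$, and it equals $p^{\lambda^*}$ with $\lambda^*\coloneqq\gamma^{-1}(\cbar)>0$ if $\cbar<\cbar^*$.
\end{lemma}

It therefore suffices to find $p^\lambda$ for each fixed $\lambda$.
The following notation is close to that of \cite{source}.

\begin{definition}[Grid]
Let $n\coloneqq\lfloor r\rfloor+1$ and $\rho\coloneqq r-\lfloor r\rfloor$.
If $r\in\N$, put $N_r\coloneqq n$ and $x_j\coloneqq(j-1)/r$.
Otherwise put $N_r\coloneqq2n$ and
\[
x_{2j-1}\coloneqq\frac{j-1}{r},\qquad x_{2j}\coloneqq\frac{j-1+\rho}{r}.
\]
Thus $x_1=0$ and $x_{N_r}=1$.
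We call the intervals $[x_j,x_{j+1})$, $j\in\mathbb Z$, \emph{cells}; a shift by $2b$ maps cells onto cells.
Let $S_0\coloneqq\{x_1,\dots,x_{N_r}\}$, and write $c_j\coloneqq c(x_j)$ and $m_j\coloneqq p(\{x_j\})$.
\end{definition}

\begin{definition}[Combined masses]
For $r\notin\N$, put $m_0=m_{2n+1}=0$ and
\[
\hat m_j\coloneqq m_{2j-2}+m_{2j-1}\quad(1\le j\le n+1),\qquad
\bar m_j\coloneqq m_{2j-1}+m_{2j}\quad(1\le j\le n).
\]
Conversely, any two probability vectors $\hat m$ and $\bar m$ of these lengths arise in this way from the numbers
\begin{equation}\label{eq:back}
m_{2j}=\sum_{l=1}^{j}(\bar m_l-\hat m_l),\qquad
m_{2j-1}=\sum_{l=j}^{n}(\bar m_l-\hat m_{l+1}),
\end{equation}
as one sees by adding neighbors.
These numbers sum to one, but they may be negative.
\end{definition}

\begin{definition}[Partition functions]
For $r\notin\N$, the rescaled slopes of the cost on the cells are
\[
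\hat s_j\coloneqq\frac{c_{2j}-c_{2j-1}}{\rho}\quad(1\le j\le n),\qquad
\bar s_j\coloneqq\frac{c_{2j+1}-c_{2j}}{1-\rho}\quad(1\le j\le n-1).
\]
For $0\le k\le n-1$, let $S_k\coloneqq S_0\setminus\{x_2,x_4,\dots,x_{2k}\}$ and
\[
\hat d^{\,k}_j\coloneqq\sum_{l=k+1}^{j-1}\hat s_l,\qquad
\bar d^{\,k}_j\coloneqq\sum_{l=k+1}^{j-1}\bar s_l,\qquad
\hat Z_k\coloneqq\sum_{j=k+1}^{n+1}e^{-\lambda\hat d^{\,k}_j},\qquad
\bar Z_k\coloneqq\sum_{j=k+1}^{n}e^{-\lambda\bar d^{\,k}_j}.
\]
Let $k(\lambda)$ be the smallest $k$ with $\hat Z_k>\bar Z_k$.
It exists because $\hat Z_{n-1}>1=\bar Z_{n-1}$.
\end{definition}

\begin{theorem}[Main Theorem]\label{thm:main}
Under Assumption~\ref{ass:cost}, the capacity-achieving input $p^*$ and its support $S$ are as follows.
\begin{enumerate}
\item[I] (Oettli \cite{oettli}) If $\cbar\ge\cbar^*$, then $S=S_0$.
The masses are $m_j=1/n$ if $r\in\N$, and otherwise
\[
m_{2j-1}=\frac{n+1-j}{n(n+1)},\qquad m_{2j}=\frac{j}{n(n+1)}.
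\]

\item[IIa] If $\cbar<\cbar^*$, $c$ is concave and $r\in\N$, then $S=S_0$ and, with $\lambda=\lambda^*$,
\begin{equation}\label{eq:gibbs}
m_j=\frac{e^{-\lambda c_j}}{z},\qquad z=\sum_{j=1}^ne^{-\lambda c_j}.
\end{equation}

\item[IIb] If $\cbar<\cbar^*$, $c$ is concave and $r\notin\N$, put $\lambda=\lambda^*$ and $k=k(\lambda)$.
Then $S=S_k$, and the masses are given by \eqref{eq:back} with
\begin{align}
\hat m_j&=\bar m_j=\frac{e^{-\lambda c_{2j-1}}}{z}&&(j\le k),\label{eq:left}\\
\hat m_j&=m_k^>\,\frac{e^{-\lambda\hat d^{\,k}_j}}{\hat Z_k},\qquad
\bar m_j=m_k^>\,\frac{e^{-\lambda\bar d^{\,k}_j}}{\bar Z_k}&&(j>k),\label{eq:right}
\end{align}
where
\begin{equation}\label{eq:z}
W\coloneqq e^{-\lambda c_{2k+1}}\hat Z_k^{\,\rho}\,\bar Z_k^{\,1-\rho},\qquad
z\coloneqq W+\sum_{j=1}^ke^{-\lambda c_{2j-1}},\qquad m_k^>\coloneqq\frac Wz.
\end{equation}
If $c$ is strictly concave, there are thresholds
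\[
0=\theta_{n-1}<\theta_{n-2}<\dots<\theta_0<\theta_{-1}=\cbar^*
\]
such that $S=S_k$ exactly when $\cbar\in(\theta_k,\theta_{k-1}]$.
If $c$ is linear, then $S=S_0$ for every budget.

\item[III] If $\cbar<\cbar^*$, then $c$ lies on or above its chord over every gap of $S$, that is, over every component of $[0,1]\setminus S$.
Suppose also that $c$ is strictly convex on an interval $G$ of positive length.
Then $G\subseteq S$, provided that $c$ is convex on $[0,1]$ or that both endpoints of $G$ lie in $S$.
In particular, $S=[0,1]$ if $c$ is strictly convex on $[0,1]$.
\end{enumerate}
\end{theorem}

The normalizations $\hat z$ and $\bar z$ of \cite{source} are $\hat Z_k/m_k^>$ and $\bar Z_k/m_k^>$.

For an input carried by $S_0$, the function $q$ of \eqref{eq:q} is constant on cells.
If $r\in\N$, it equals $m_j$ on $[x_j,x_{j+1})$.
If $r\notin\N$, then
\begin{equation}\label{eq:cells}
q=\hat m_j\ \text{ on }[x_{2j-1},x_{2j}),\qquad q=\bar m_j\ \text{ on }[x_{2j},x_{2j+1}),
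\end{equation}
and these cells have lengths $\rho/r$ and $(1-\rho)/r$.

\begin{IEEEproof}[Proof of Case I]
The stated masses give $q=1/n$ on $[0,1+2b)$ if $r\in\N$.
Otherwise they give $\hat m_j=1/(n+1)$ and $\bar m_j=1/n$ for all $j$.
In both cases $q(x+2b)=q(x)>0$ on $[0,1)$, so $i$ is constant by \eqref{eq:slope}.
Thus \eqref{eq:kkt} holds with $\lambda=0$.
\end{IEEEproof}

For a concave cost, only the grid points have to be checked.

\begin{lemma}[Reduction to the grid]\label{lem:grid}
Let $c$ be concave, and let $p$ be carried by $S_0$, with $q>0$ on $[0,1+2b)$.
If $g_j\coloneqq g(x_j;p)\le K$ for $1\le j\le N_r$, with equality whenever $m_j>0$, then $p=p^\lambda$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:slope}, $i$ is affine on each cell in $[0,1]$.
So $g$ is convex there and is at most the larger of its two endpoint values.
This gives \eqref{eq:kkt}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Case IIa]
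The masses \eqref{eq:gibbs} give $g_j=-\log m_j-\lambda c_j=\log z$ for all $j$.
Apply Lemma~\ref{lem:grid}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Case IIb]
The slopes are positive, and concavity gives $\hat s_j\ge\bar s_j$, hence $\hat d^{\,k}_j\ge\bar d^{\,k}_j$.
Splitting off the first term of each partition function gives, for $1\le k\le n-1$,
\[
\hat Z_{k-1}=1+e^{-\lambda\hat s_k}\hat Z_k,\qquad \bar Z_{k-1}=1+e^{-\lambda\bar s_k}\bar Z_k.
\]
Consequently,
\begin{equation}\label{eq:key}
\hat Z_{k-1}-\bar Z_{k-1}\quad\text{has the same sign as}\quad
\log\frac{\hat Z_k}{\bar Z_k}-\lambda(\hat s_k-\bar s_k).
\end{equation}
In Steps A and B we fix $\lambda\ge0$, put $k=k(\lambda)$, and define two probability vectors by \eqref{eq:left}--\eqref{eq:z}.

\emph{Step A: they define an input with support $S_k$.}
For $j\le k$, \eqref{eq:back} gives $m_{2j}=0$, and so $m_{2j-1}=\bar m_j>0$.
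Since $\hat Z_k>\bar Z_k$, \eqref{eq:right} gives
\[
\bar m_l>\hat m_l\ge\hat m_{l+1}\qquad(k<l\le n).
\]
Hence both sums in \eqref{eq:back} are positive for $k<j\le n$.

\emph{Step B: this input is $p^\lambda$.}
By \eqref{eq:Ii} and \eqref{eq:cells},
\[
g_{2j-1}=-\rho\log\hat m_j-(1-\rho)\log\bar m_j-\lambda c_{2j-1}.
\]
This equals $\log z$ for $j\le k$ by \eqref{eq:left}, and for $j=k+1$ by the choice of $W$.
Integrating \eqref{eq:slope} over single cells gives
\begin{equation}\label{eq:increments}
\frac{g_{2j}-g_{2j-1}}{\rho}=\log\frac{\hat m_j}{\hat m_{j+1}}-\lambda\hat s_j,\qquad
\frac{g_{2j+1}-g_{2j}}{1-\rho}=\log\frac{\bar m_j}{\bar m_{j+1}}-\lambda\bar s_j.
\end{equation}
For $j>k$, the right-hand sides vanish by \eqref{eq:right}.
So $g=\log z$ on all of $S_k$.

The remaining grid points are $x_{2j}$ with $1\le j\le k$.
Subtract the second equation in \eqref{eq:increments} from the first, and use $g_{2j-1}=g_{2j+1}=\log z$ and $\hat m_j=\bar m_j$:
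\[
\frac{g_{2j}-\log z}{\rho(1-\rho)}=\log\frac{\bar m_{j+1}}{\hat m_{j+1}}-\lambda(\hat s_j-\bar s_j).
\]
For $j<k$, the logarithm on the right vanishes, so the right-hand side is at most zero.
For $j=k$, that logarithm is $\log(\hat Z_k/\bar Z_k)$.
By \eqref{eq:key}, the right-hand side then has the sign of $\hat Z_{k-1}-\bar Z_{k-1}$, which is at most zero because $k$ is minimal.
Lemma~\ref{lem:grid} now applies with $K=\log z$.

\emph{Step C: the thresholds.}
Pairing the terms of the two partition functions gives, for every $k$,
\[
e^{\lambda\hat d^{\,k}_{n+1}}\bigl(\hat Z_k-\bar Z_k\bigr)=1-\Phi_k(\lambda),\qquad
\Phi_k(\lambda)\coloneqq\sum_{j=k+2}^{n}e^{\lambda(\hat d^{\,k}_{n+1}-\hat d^{\,k}_j)}
\Bigl(e^{\lambda(\hat d^{\,k}_j-\bar d^{\,k}_j)}-1\Bigr).
\]
If $c$ is linear, then $\Phi_0=0$, so $k(\lambda)=0$ for all $\lambda$.

If $c$ is strictly concave, then $\hat s_l>\bar s_l$, so every summand increases strictly and continuously from $0$ to $\infty$ as $\lambda$ does.
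For each $k\le n-2$ there is therefore a unique $\lambda_k>0$ at which $\hat Z_k=\bar Z_k$, and $\hat Z_k>\bar Z_k$ exactly when $\lambda<\lambda_k$.
For $1\le k\le n-2$, \eqref{eq:key} at $\lambda=\lambda_{k-1}$ gives $\log(\hat Z_k/\bar Z_k)=\lambda(\hat s_k-\bar s_k)>0$.
Hence $\lambda_{k-1}<\lambda_k$.
With $\lambda_{-1}\coloneqq0$ and $\lambda_{n-1}\coloneqq\infty$, we conclude that $k(\lambda)=k$ exactly when $\lambda\in[\lambda_{k-1},\lambda_k)$.
By Lemma~\ref{lem:budget}, the thresholds are $\theta_k\coloneqq\gamma(\lambda_k)$, where $\gamma(\infty)\coloneqq0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Case III]
Since $0,1\in S$, every gap has the form $(u,v)$ with $u,v\in S$.
On it $F$ is constant, so by \eqref{eq:q}, $q(x)$ is nonincreasing and $q(x+2b)$ is nondecreasing.
By \eqref{eq:slope}, $i$ is concave on $[u,v]$.
By \eqref{eq:kkt}, $\lambda^*c\ge i-K$, with equality at $u$ and $v$.
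As $\lambda^*>0$, the cost lies on or above its chord over $[u,v]$.

If $c$ is convex on $[0,1]$, it must then be affine on every gap, so no gap meets $G$.
If both endpoints of $G$ lie in $S$, a gap that meets $G$ is contained in $G$, and the chord property contradicts strict convexity.
\end{IEEEproof}

\begin{remark}[The two corrections]\label{rem:corrections}
First, \cite[Thm.~11]{source} includes the linear cost in its assertion of $n-1$ positive thresholds.
For $n\ge2$ this fails by Step C, in agreement with an observation made in \cite[App.~C]{source}.

Second, that theorem asserts $G\subseteq S$ whenever $\cbar<\cbar^*$ and $c$ is strictly convex on $G$, with no further hypothesis.
For a counterexample, take $r=1$, $0<\cbar<\cbar^*=1/2$, and
\[
c(x)=x+x^2(1-x)^2.
\]
This cost is smooth, has $c'\ge1/2$, and has $c''=2-12x(1-x)>0$ on $G=[0,1/5]$.
By Case IIa, the input $(1-\cbar)\delta_0+\cbar\,\delta_1$ is optimal for the linear cost.
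Passing from the linear cost to $c$ shrinks the feasible set but keeps this input in it.
So it is optimal for $c$ as well, and $S=\{0,1\}$ does not contain $G$.

Since $S$ is closed, our endpoint condition in Case III is necessary for $G\subseteq S$ as well as sufficient.
For the costs $c(x)=x^\alpha$, the second correction changes nothing.
\end{remark}

\subsection{Capacity}

The capacity formulas of \cite[Thm.~16]{source} follow at once.
Let $H$ denote the entropy of a probability vector.

\begin{corollary}
In Cases I, IIa and IIb,
\[
C=\begin{cases}H(m)&\text{if }r\in\N,\\ \rho H(\hat m)+(1-\rho)H(\bar m)&\text{if }r\notin\N.\end{cases}
\]
In Cases IIa and IIb, this value also equals $\log z+\lambda^*\cbar$.
\end{corollary}
\begin{IEEEproof}
For the first formula, insert the values of $q$ on the cells into \eqref{eq:Ii}.
For the second, recall that $\Lag_{\lambda^*}(p^*)=K=\log z$ and $\Ex{c}_{p^*}=\cbar$.
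\end{IEEEproof}

\subsection{Discussion}

The proof is short because one number plays two roles.
By \eqref{eq:back} and \eqref{eq:right}, the sign of $\hat Z_{k-1}-\bar Z_{k-1}$ is the sign of the mass that the candidate on $S_{k-1}$ assigns to $x_{2k}$.
By Step B, it is also the sign of the gain from adding mass at $x_{2k}$ to the candidate on $S_k$.
Each candidate thus passes its optimality test exactly when its predecessor ceases to have positive masses.

The authors of \cite{source} remark that, for concave costs, the mass points never leave $S_0$, and they suggest that this might lead to a simpler proof.
Although we did not need it, this fact has a direct explanation.
Move $X$ at random to one of the two ends of its cell, preserving its conditional mean.
By Jensen's inequality, a concave cost does not increase on average.
The move replaces $F$ by its average over each cell.
Since a shift by $2b$ permutes the cells, it does the same to $q$.
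By concavity of $-t\log t$, the mutual information does not decrease.
Uniqueness of $p^*$ then forces $S\subseteq S_0$.

\appendix[Proofs of Lemmas~\ref{lem:kkt} and~\ref{lem:budget}]

\begin{IEEEproof}[Proof of Lemma~\ref{lem:kkt}]
Weak convergence of inputs implies convergence of $q$ almost everywhere.
By bounded convergence, $I$ is weakly continuous, and hence so is $\Lag_\lambda$.
The set of inputs is weakly compact, so a maximizer exists.

For inputs $p$ and $\tilde p$, Tonelli's theorem gives the familiar identity (cf.\ Tops{\o}e \cite{topsoe})
\begin{equation}\label{eq:identity}
\int g(x;p)\,d\tilde p(x)=\Lag_\lambda(\tilde p)+r\int\tilde q\log\frac{\tilde q}{q}\,dt.
\end{equation}
The last term is the relative entropy between the two outputs.
It is positive unless $\tilde q=q$ almost everywhere.
In that case $\tilde p=p$, because $F(t)=\sum_{l\ge0}q(t-2bl)$; this inversion is also used in \cite{zhang}.
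If $p$ satisfies \eqref{eq:kkt}, then \eqref{eq:identity} gives $\Lag_\lambda(p)=K$ and $\Lag_\lambda(\tilde p)<K$ for all $\tilde p\ne p$.
So $p$ is the unique maximizer.

Conversely, let $p$ be a maximizer and $K\coloneqq\Lag_\lambda(p)$.
For $x\in[0,1]$ and $0<\varepsilon<1$, put $p_\varepsilon\coloneqq(1-\varepsilon)p+\varepsilon\delta_x$.
By \eqref{eq:identity},
\[
K\ge\Lag_\lambda(p_\varepsilon)=\int g(\cdot\,;p_\varepsilon)\,dp_\varepsilon\ge(1-\varepsilon)K+\varepsilon\,g(x;p_\varepsilon).
\]
Thus $g(x;p_\varepsilon)\le K$, and Fatou's lemma gives $g(x;p)\le K$ as $\varepsilon\to0$.
In particular $i$ is finite, so $g$ is continuous.
The mean of $g$ under $p$ is $K$, so $g=K$ on $S$.

Finally, if $0\notin S$, then $q$ vanishes near $0$ and $i(0)=\infty$.
If $1\notin S$, then $q$ vanishes near $1+2b$ and $i(1)=\infty$.
Both contradict \eqref{eq:kkt}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:budget}]
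Since $0$ and $1$ lie in the support, \eqref{eq:kkt} gives $\lambda=i(1;p^\lambda)-i(0;p^\lambda)$.
Distinct multipliers $\lambda,\mu$ therefore have distinct maximizers.
Adding $\Lag_\lambda(p^\lambda)>\Lag_\lambda(p^\mu)$ and $\Lag_\mu(p^\mu)>\Lag_\mu(p^\lambda)$ gives
\[
(\mu-\lambda)\bigl(\gamma(\lambda)-\gamma(\mu)\bigr)>0,
\]
so $\gamma$ is strictly decreasing.
As $\mu\to\lambda$, every weak limit point of $p^\mu$ maximizes $\Lag_\lambda$ and so equals $p^\lambda$.
Hence $\gamma$ is continuous.
From $\Lag_\lambda(p^\lambda)\ge\Lag_\lambda(\delta_0)=0$ we get $0\le\gamma(\lambda)\le I(p^0)/\lambda$, which tends to zero as $\lambda\to\infty$.
The range of $\gamma$ is therefore $(0,\cbar^*]$.

If $\cbar\ge\cbar^*$, the unique unconstrained maximizer $p^0$ is feasible.
If $\cbar=\gamma(\lambda^*)$, then $p^{\lambda^*}$ is feasible, and every other feasible $p$ satisfies
\[
I(p)<I(p^{\lambda^*})+\lambda^*\bigl(\Ex{c}_p-\cbar\bigr)\le I(p^{\lambda^*}).
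\]
\end{IEEEproof}

\begin{thebibliography}{10}

\bibitem{shannon}
C.~E. Shannon, ``A mathematical theory of communication,'' \emph{Bell Syst. Tech. J.}, vol.~27, no.~3, pp. 379--423, 1948.

\bibitem{smith}
J.~G. Smith, ``The information capacity of amplitude- and variance-constrained scalar Gaussian channels,'' \emph{Inf. Control}, vol.~18, pp. 203--219, 1971.

\bibitem{oettli}
W.~Oettli, ``Capacity-achieving input distributions for some amplitude-limited channels with additive noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, no.~3, pp. 372--374, 1974.

\bibitem{tchamkerten}
A.~Tchamkerten, ``On the discreteness of capacity-achieving distributions,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~11, pp. 2773--2778, 2004.

\bibitem{fahs}
J.~Fahs and I.~Abou-Faycal, ``On properties of the support of capacity-achieving distributions for additive noise channel models with input cost constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, pp. 1178--1198, 2018.

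\bibitem{isit}
J.~Stapmanns, C.~Dias, L.~Eilers, and J.-P. Pfister, ``Capacity-achieving input distribution of the additive uniform noise channel with peak amplitude and cost constraint,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory (ISIT)}, 2025. arXiv:2501.16145.

\bibitem{source}
J.~Stapmanns, L.~Eilers, C.~Dias, T.~K\"uhn, and J.-P. Pfister, ``Phase transitions of the additive uniform noise channel with peak amplitude and cost constraint,'' \emph{IEEE Trans. Inf. Theory}, vol.~72, no.~7, pp. 4565--4586, 2026. arXiv:2510.12427.

\bibitem{zhang}
Y.~Zhang, ``Capacity of uniform noise channels under average input power constraints,'' arXiv:2607.14352, 2026.

\bibitem{kemperman}
J.~H.~B. Kemperman, ``On the Shannon capacity of an arbitrary channel,'' \emph{Indag. Math. (Proc.)}, vol.~77, no.~2, pp. 101--115, 1974.

\bibitem{topsoe}
F.~Tops{\o}e, ``An information theoretical identity and a problem involving capacity,'' \emph{Studia Sci. Math. Hungar.}, vol.~2, pp. 291--292, 1967.

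\end{thebibliography}
\end{document}
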